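# The affine scaling algorithm for semidefinite programming can fail from every starting point unless its steps are exponentially small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu showed in 1998 that the affine scaling algorithm for linear semidefinite programming can converge to a non-optimal point from certain starting points. He suggested two remedies: well-chosen starting points, or variable step sizes. Qian, Liao and Sun carried out the second. We show that the first cannot work in general unless the step size is exponentially small, and that the second is exponentially slow in the worst case. For every large $n$ we construct a problem of order $n$, with primal and dual interior points and a unique optimal solution, on which both the short and the long step versions converge to a non-optimal point from *every* interior starting point whenever the step size is at least $K\sqrt n\,3^{-n/8}$. Here $K$ is an absolute constant. On the same problem, no starting point and no sequence of step sizes gives the objective gap an R-linear convergence factor below $1-K3^{-n/4}$. Conversely, on every strictly feasible problem of order $n$ with a nonconstant objective and a unique optimal solution, a step size of order $2^{-n}/\mathrm{poly}(n)$ gives linear convergence from an open set of starting points. For this class, the critical step size is therefore $2^{-\Theta(n)}$, and the best worst-case convergence factor is $1-2^{-\Theta(n)}$.

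**Keywords** Affine scaling · Interior point method · Semidefinite programming · Singularity degree

**Mathematics Subject Classification** 90C22 · 90C51 · 37N40

## 1 Introduction

We work in the space $\mathcal S^n$ of real symmetric matrices of order $n$, with the inner product $A\bullet B=\operatorname{tr}(AB)$. We write $X\succeq0$ ($X\succ0$) if $X$ is positive semidefinite (positive definite). Our subject is the linear semidefinite programming (SDP) problem

$$
\min_{X\in\mathcal S^n}\ C\bullet X\quad\text{s.t.}\quad A_i\bullet X=b_i,\ \ i=1,\dots,m,\qquad X\succeq0. \tag{P}
$$

Its feasible set is $\mathcal P^+$, and

$$
\mathcal P^{++}=\{X\in\mathcal P^+\mid X\succ0\},\qquad \mathcal L=\{D\in\mathcal S^n\mid A_i\bullet D=0,\ i=1,\dots,m\}.
$$

The affine scaling algorithm was introduced for linear programming (LP) by Dikin [5] and rediscovered in [1,19]. For LP, one step size serves all problems. Tsuchiya and Muramatsu [16] proved that moving a fixed fraction $\lambda\le2/3$ of the way to the boundary gives convergence from every interior point of a solvable problem, with asymptotic factor $1-\lambda$. The algorithm extends naturally to SDP [6,8], but its convergence does not. Vanderbei [18] found non-optimal limits for a semi-infinite linear program, Muramatsu [8] for an SDP problem of order two, and Muramatsu and Vanderbei [9] for several primal–dual variants. Each of these results establishes failure for certain starting points.

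Muramatsu accordingly suggested in the concluding remarks of [8] that convergence might be restored by choosing the starting point well, or by letting the step size vary. Qian, Liao and Sun [12] followed the second strategy. They gave an Armijo-type rule with diminishing steps under which every accumulation point is optimal, even for a convex objective, provided the optimal set is nonempty and bounded. They did not estimate the rate. Renegar and Sondjaja [13] obtained the factor $1-\Omega(1/\sqrt n)$, as for path-following methods, with a variant that changes the search direction. To our knowledge, two questions about the original direction have remained open: whether the first strategy works, and how fast the second can be.

We answer both, up to the constant in an exponent. For every large $n$ we construct a problem of order $n$ with interior points and a unique optimal solution that has the following two properties.

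- If the step sizes stay above $K\sqrt n\,3^{-n/8}$, then the algorithm converges to a non-optimal point from every starting point. Thus a given step size $h$ is defeated by a problem of order $O(\log(2/h))$, even if one starts on the central path arbitrarily close to the solution.
- Whatever the starting point and the step sizes, the R-linear convergence factor of the objective gap is at least $1-K3^{-n/4}$. The steps may be chosen with full knowledge of the solution.

We also prove a converse for strictly feasible problems with a nonconstant objective and a unique solution. Good starting points always exist for steps of size $2^{-n}/\mathrm{poly}(n)$. Under strict complementarity they exist for steps of size $1/\mathrm{poly}(n)$.

Several known ideas enter the proofs. The construction contains Khachiyan's chain of inequalities $x_i\ge x_{i-1}^2$ (see [11]). Both proofs use the fact that the gradient of the barrier moves linearly along continuous affine scaling trajectories, which goes back to Bayer and Lagarias [3]. The expansion of the inverse iterate that measures the discretization error also appears in [12]. The converse uses Sturm's error bound [15] and the semialgebraic nature of the central path [2,7]. It is known that a large singularity degree can make the *distance* to the solution decrease slowly along central paths [2,14]. Our lower bound concerns the *objective gap*, which path-following methods reduce quickly whatever the singularity degree.

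Below, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $t_\pm=\max\{\pm t,0\}$. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. We make no attempt to optimize them. For $X\in\mathcal P^{++}$, the dual estimate and the affine scaling direction are

$$
S(X)=C-\sum_{i=1}^m v_iA_i,\qquad D(X)=-XS(X)X, \tag{1}
$$

where $v\in\mathbb R^m$ is determined by the condition $D(X)\in\mathcal L$ (see [8,12]).

Section 2 collects properties of this direction. Section 3 presents the family of problems and analyzes a single step on it. Section 4 proves the two negative results, and Section 5 proves the converse. Section 6 contains some final remarks.

## 2 Properties of the affine scaling direction

All problems in this paper satisfy the following assumptions.

**Assumption 1** The set $\mathcal P^{++}$ is not empty.

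**Assumption 2** The matrices $C,A_1,\dots,A_m$ are linearly independent.

**Assumption 3** Problem (P) has exactly one optimal solution $X^*$.

Let $g(X)=C\bullet(X-X^*)$ be the objective gap. By Assumption 3 its level sets in $\mathcal P^+$ are compact, and the dual problem has an interior point. For $X\in\mathcal P^{++}$ define

$$
\|D\|_X=\|X^{-1/2}DX^{-1/2}\|_F,\qquad \|Z\|_X^*=\max\{Z\bullet D\mid D\in\mathcal L,\ \|D\|_X\le1\}.
$$

Thus $\|D\|_X^2$ is the second derivative of $-\ln\det X$ in the direction $D$.

A *run* is any infinite sequence in $\mathcal P^{++}$ of the form

$$
X_{k+1}=X_k+\alpha_kD(X_k),\qquad\alpha_k>0. \tag{2}
$$

Put $U_k=\alpha_kX_k^{1/2}S(X_k)X_k^{1/2}$. The *radius* of step $k$ is

$$
r_k=\|X_{k+1}-X_k\|_{X_k}=\|U_k\|_F .
$$

The short step version keeps $r_k$ equal to a constant in $(0,1)$. The long step version moves a fixed fraction $\lambda\in(0,1)$ of the way to the boundary. This means $\lambda_{\max}(U_k)=\lambda$, so that $r_k\ge\lambda$. By the step size of either version we mean this constant radius or fraction.

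**Lemma 1** *Let $X,X'\in\mathcal P^{++}$.*

*(i) $D(X)$ is the minimizer of $C\bullet D+\frac12\|D\|_X^2$ over $\mathcal L$. Moreover, $\|D(X)\|_X=\|C\|_X^*>0$ and $C\bullet D(X)=-\|D(X)\|_X^2$.*

*(ii) If $X'\preceq\theta X$, then $\|Z\|^*_{X'}\le\theta\|Z\|_X^*$ for all $Z$.*

*(iii) If $r_k<1$ in a run, then $X_{k+1}^{-1}=X_k^{-1}+\alpha_kS(X_k)+B_k$ with $\|B_k\|^*_{X_k}\le r_k^2/(1-r_k)$.*

*Proof* The optimality condition in (i) is $C+X^{-1}DX^{-1}\perp\mathcal L$, which holds for (1). The other claims in (i) follow from this condition and Assumption 2. In (ii), $X^{-1}\preceq\theta X'^{-1}$ gives $\|D\|_X\le\theta\|D\|_{X'}$. For (iii), invert $X_{k+1}=X_k^{1/2}(I-U_k)X_k^{1/2}$ to obtain $B_k=X_k^{-1/2}U_k^2(I-U_k)^{-1}X_k^{-1/2}$. □

## 3 A family of problems

Fix an integer $d\ge8$, and put

$$
\ell=d+6,\qquad\tau=3^{1-d/2}\le\tfrac1{27}.
$$

In the variables $w,p,x_1,\dots,x_\ell$, consider

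$$
\begin{aligned}
\min\quad&x_\ell\\
\text{s.t.}\quad&\begin{pmatrix}x_1&w&p\\ w&1&0\\ p&0&x_d\end{pmatrix}\succeq0,\quad w\ge0,\quad p\ge0,\\
&\begin{pmatrix}1&x_{i-1}\\ x_{i-1}&x_i\end{pmatrix}\succeq0,\quad i=2,\dots,\ell .
\end{aligned}\tag{P$_d$}
$$

Let $X$ be the block diagonal matrix with these blocks. It ranges over an affine subspace of $\mathcal S^n$ with $n=2d+15$, so (P$_d$) has the form (P). The point $w=p=1/4$, $x_i=1/2$ is interior, and the origin is the only optimal solution. Hence Assumptions 1–3 hold, and $g(X)=x_\ell$. Every feasible point satisfies

$$
w^{2^\ell}\le x_\ell,\qquad x_d^{2^{i-d}}\le x_i\quad(d\le i\le\ell). \tag{3}
$$

At an interior point define the positive numbers

$$
\sigma=x_1-w^2-\frac{p^2}{x_d},\qquad y=\frac{2p^2}{x_d\sigma},\qquad z=\frac{2w^2}{\sigma},\qquad\nu_1=\frac{x_1}\sigma=1+\frac{y+z}2,
$$

$$
\delta_i=x_i-x_{i-1}^2,\qquad\rho_i=\frac{x_{i-1}^2}{\delta_i},\qquad\nu_i=\frac{x_i}{\delta_i}=1+\rho_i\qquad(2\le i\le\ell).
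$$

Then $\det X=\sigma x_d\,wp\prod_{i\ge2}\delta_i$.

The idea of the construction is as follows. Suppose that a step reduces $x_d$ by a fraction $a$. The chain allows $w$ to decrease only by a fraction of order $\tau a$. Meanwhile, the curvature of $p^2/x_d$ uses up a fraction of order $a^2$ of the slack $\sigma$, and the affine scaling direction does not restore it. If $a\gg\tau$, then $z$ grows geometrically. But feasibility limits the relative change of $w$ to $O(z^{-1/2})$, so $w$ stops before it reaches zero. The proof must make this work from arbitrary starting points, including those at which other blocks determine the length of the step.

Consider one step of a run. We mark the new values by a prime and write

$$
x_i'=x_i(1-a_i),\qquad w'=w(1-a_w),\qquad p'=p(1-a_p),\qquad a:=a_d .
$$

All these relative decreases are less than $1$. The linearized relative decreases of $\sigma$ and $\delta_i$ are

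$$
u=u_1=\nu_1a_1-za_w-ya_p+\tfrac12ya,\qquad u_i=\nu_ia_i-2\rho_ia_{i-1}\quad(i\ge2). \tag{4}
$$

Direct substitution gives the exact formulas

$$
\sigma'=\sigma(1-u-\eta),\qquad\delta_i'=\delta_i(1-u_i-\rho_ia_{i-1}^2),\qquad\text{where}\quad\eta=\frac{za_w^2}2+\frac{y(a-a_p)^2}{2(1-a)}. \tag{5}
$$

Differentiating $-\ln\det X$ twice shows that the radius satisfies $r^2=\sum_{i=1}^\ell E_i$, where

$$
E_1=u^2+(1+z)a_w^2+y(a-a_p)^2+a_p^2+a^2,\qquad E_i=u_i^2+2\rho_ia_{i-1}^2\quad(i\ge2). \tag{6}
$$

By Lemma 1(i), $a_\ell>0$, and the step minimizes $r^2$ for the given $a_\ell$. Stationarity in $a_w$ and $a_p$ yields

$$
a_w=\frac{zu}{1+z},\qquad a_p=\frac{y(a+u)}{1+y},\qquad a-a_p=\frac{a-yu}{1+y}. \tag{7}
$$

Substituting in (4), we get

$$
Gu=\nu_1a_1-\chi a,\qquad\text{where}\quad G=1+\frac{y^2}{1+y}+\frac{z^2}{1+z},\quad\chi=\frac{y(y-1)}{2(y+1)}. \tag{8}
$$

Since $t/2-1/8\le t^2/(1+t)\le t$ for $t\ge0$, we have

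$$
\tfrac34\nu_1\le G\le2\nu_1,\qquad|\chi|\le\tfrac12\min\{G,y\},\qquad\beta:=\chi_-\,a\le a/8. \tag{9}
$$

Put $\varphi_i=\nu_iu_i$. The minimum of $E_1+\dots+E_d$ over $a_w,a_p,a_1,\dots,a_{d-1}$ equals $\kappa a^2$ for some $\kappa\ge1$, because $E_1\ge a^2$. Stationarity in $a_i$ therefore reads

$$
2\rho_{i+1}(u_{i+1}-a_i)=f_i\quad(1\le i<\ell),\qquad\text{where } f_i=\varphi_i\ \ (i\ne d),\quad f_d=\kappa a. \tag{10}
$$

**Lemma 2** *Let $1\le i<\ell$.*

*(i) If $a_i,f_i\ge0$, then $u_{i+1}\ge a_i$ and $\varphi_{i+1}\ge a_{i+1}\ge a_i$. If $f_i\ge a_i\ge0$, then $a_{i+1}\ge\sqrt3\,a_i$. The same statements hold with all inequalities reversed.*

*(ii) If $\varphi_{i+1}\le0\le a_{i+1}$, then $f_i\le\varphi_{i+1}$ and $2\rho_{i+1}a_i\le-f_i$.*

*(iii) $E_{i+1}=\varphi_{i+1}a_{i+1}-f_ia_i$.*

*Proof* Write $\rho=\rho_{i+1}$ and $\nu=1+\rho$. By (4) and (10),

$$
u_{i+1}=a_i+\frac{f_i}{2\rho},\qquad\nu a_{i+1}=u_{i+1}+2\rho a_i. \tag{11}
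$$

In (i), these equations give $u_{i+1}\ge a_i$ and $\nu a_i\le\nu a_{i+1}\le(1+2\rho)u_{i+1}\le\nu\varphi_{i+1}$. If $f_i\ge a_i$, then

$$
\nu a_{i+1}\ge\Big(1+2\rho+\frac1{2\rho}\Big)a_i\ge\sqrt3\,\nu a_i ,
$$

because $(2-\sqrt3)\rho+1/(2\rho)\ge\sqrt{4-2\sqrt3}=\sqrt3-1$. The reversed statements follow by linearity of (11).

In (ii), we have $2\rho a_i\ge-u_{i+1}\ge0$. Hence $-f_i=2\rho a_i-2\rho u_{i+1}$ is at least $2\rho a_i$, and also at least $-(1+2\rho)u_{i+1}\ge-\varphi_{i+1}$.

Finally, $\varphi_{i+1}a_{i+1}=u_{i+1}^2+2\rho u_{i+1}a_i=E_{i+1}+f_ia_i$, which is (iii). □

The next lemma holds at every interior point and for every feasible step length.

**Lemma 3** *Every step of a run on (P$_d$) has the following properties.*

*(i) $0<a<1/27$. For $i>d$ we have $a\le a_{i-1}\le a_i$ and $u_i\ge0$.*

*(ii) If $u<0$, then $y>1$ and $u\ge-a/2$. If $u\ge0$, then $u_i\ge0$ and $(a_1)_+\le(a_i)_+$ for all $i$, and*

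$$
u\le\tfrac43(a_1)_++\beta\le\tfrac43\tau a+\beta\le a/5 .
$$

*(iii) For $2\le i\le d$,*

$$
\varphi_i\ge-ya,\qquad2\rho_ia_{i-1}\le(y+\nu_i)a,\qquad E_i\le(\nu_i^2+y)a^2 .
$$

*(iv) $|a_i|\le2^ia$ for $i\le d$.*

*Proof* Proof of (i). If $a\le0$, then $f_d\le0$, and repeated use of Lemma 2(i) gives $a_\ell\le0$, which is false. So $f_d\ge a>0$. Lemma 2(i) now gives $u_i\ge0$ and $a_i\ge\sqrt3\,a_{i-1}$ for $i>d$. In particular, $27a\le a_\ell<1$.

For the other parts we use three observations, valid for $i\le d$.

(A) The inequalities $a_i\le0$ and $\varphi_i\le0$ cannot both hold. Otherwise Lemma 2(i) would give $a\le0$.

(B) If $\varphi_i\ge0$, then $a_i\le a$. This is trivial for $a_i<0$ and follows from Lemma 2(i) otherwise.

(C) $\varphi_i\ge\min\{\varphi_1,0\}$. Indeed, if $i\ge2$ and $\varphi_i<0$, then $a_i>0$ by (A), and $\varphi_{i-1}\le\varphi_i$ by Lemma 2(ii).

Proof of (ii). If $u<0$, then $a_1>0$ by (A), so $u>-\chi a/G$ by (8). Hence $y>1$, and (9) gives $u\ge-a/2$ and $\varphi_1\ge-ya$.

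If $u\ge0$, then all $u_i\ge0$ by (C) and (i). If also $a_1>0$, Lemma 2(i) gives $\varphi_2\ge a_2\ge a_1$, and then $a_{i+1}\ge\sqrt3\,a_i$ for $2\le i<d$. Thus the $a_i$ are nondecreasing and $a_1\le\tau a$. The bound on $u$ follows from (8) and (9).

Proof of (iii). We have just seen that $\varphi_1\ge-ya$ in all cases, so the first bound follows from (C). If $u_i\le0$, then (A) and Lemma 2(ii) give $2\rho_ia_{i-1}\le-\varphi_{i-1}\le ya$. If $u_i>0$, then (4) and (B) give $2\rho_ia_{i-1}\le\nu_ia_i\le\nu_ia$. This proves the second bound.

Summing Lemma 2(iii) gives $E_i\le\varphi_ia_i-\varphi_1a_1$. By (A), the product $\varphi_ia_i$ is positive only if both factors are positive. So (B) gives

$$
\varphi_ia_i\le\nu_ia|u_i|\le\tfrac12(\nu_i^2a^2+E_i).
$$

Also $-\varphi_1a_1=-u(Gu+\chi a)\le\chi^2a^2/(4G)\le ya^2/16$. The third bound follows.

Proof of (iv). By (8), (9) and $|u|\le a/2$, we have $|a_1|\le2a$. Let $2\le i\le d$. If $a_iu_i\le0$, then (4) gives $\nu_i|a_i|\le2\rho_i|a_{i-1}|$, so $|a_i|\le2|a_{i-1}|$. Otherwise $0<a_i\le a$ by (A) and (B). □

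## 4 Non-optimality of the affine scaling algorithm

In this section we follow a whole run on (P$_d$). If $q$ is a quantity attached to a step, $\Sigma_k(q)$ denotes its sum over the steps $0,\dots,k-1$. The values of $w,y,z$ at $X_k$ are $w_k,y_k,z_k$. The positive constants $K',c'$, and the constants implicit in $O(\cdot)$, may depend on $d$ and on the run, but not on $k$.

For each step define $\varepsilon\ge0$ by

$$
1-u-\eta=(1-u)e^{-\varepsilon}.
$$

It measures the loss of slack due to curvature. Since $|u|\le a/2<1$, formula (5) gives

$$
za_w^2+y(a-a_p)^2\le2\eta\le4\min\{1,\varepsilon\}, \tag{12}
$$

$$
y'=\frac{y(1-a_p)^2e^\varepsilon}{(1-a)(1-u)},\qquad z'=\frac{z(1-a_w)^2e^\varepsilon}{1-u}. \tag{13}
$$

We also note that, by Lemma 3(i), the value of $x_d$ at $X_k$ satisfies

$$
\ln x_d\ge-2\Sigma_k(a)-O(1). \tag{14}
$$

**Lemma 4** *Suppose that $g(X_k)\to0$. After finitely many initial iterates are deleted, the following statements hold.*

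*(i) The sums $\Sigma_k(\beta)$ are bounded. In every step, $y\ge1/2$ and $y'\ge(1-2a)y$.*

*(ii) In every step with $y<3$ we have $a^2\le800\varepsilon$. The sum of $a$ over the steps before $k$ with $y\ge3$ is at most $K\Sigma_k(\varepsilon)+O(1)$.*

*(iii) There is a positive nondecreasing sequence $Q_k$ such that $z_k\ge w_kQ_k$ and*

$$
\Sigma_k(\varepsilon)\le\ln(w_kQ_k)+3\tau\Sigma_k(a)+O(1). \tag{15}
$$

*Proof* By (3), both $w$ and $x_d$ tend to zero. In particular, $\Sigma_k(a)\to\infty$ by (14).

Proof of (i). Put $s=a+u$, so that $a/2\le s\le6a/5$. Since $(1-a)(1-u)\le(1-s/2)^2$, equations (7) and (13) give

$$
\sqrt{y'}\ \ge\ \sqrt y\left(1+\frac{s(1-y)}{(1+y)(2-s)}\right)
=1+\frac{\sqrt y-1}{1-s/2}\left(1-s\,\frac{2y+\sqrt y+1}{2+2y}\right). \tag{16}
$$

The middle expression shows that $y'\ge(1-2a)y$. The last bracket is positive, so $y\ge1$ implies $y'\ge1$. From then on $\beta=0$.

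While $y<1$, Lemma 3(ii) gives $s\ge a$, and the middle expression yields $y'\ge y+2\beta$. Hence $\Sigma_k(\beta)$ is bounded. If $y$ stayed below $1/2$, we would always have $\beta\ge y_0a/6$, contradicting $\Sigma_k(a)\to\infty$. So $y\ge1/2$ from some index on. Among the iterates from that index on, choose one with the largest $w$, and call it $X_0$. Then $y_k\ge1/2$ and $w_k\le w_0$ for all $k$.

Proof of (ii). If $y<3$, then $yu\le3a/5$, and (7) gives $a-a_p\ge a/10$. Now (12) yields $a^2\le800\varepsilon$.

Taking logarithms in (13) and using $|u|\le a/2<1/54$, we obtain

$$
\ln y'-\ln y\le-2a_p+s+a^2+\varepsilon=-s\,\frac{y-1}{y+1}+a^2+\varepsilon .
$$

The right side is at most $-a/5+\varepsilon$ if $y\ge3$, and at most $5\beta+801\varepsilon$ if $1/2\le y<3$. Sum over the steps and use $y_k\ge1/2$.

Proof of (iii). Define

$$
Q=\frac{z-1}w+\frac1{w_0}.
$$

Up to the added constant, this is the partial derivative of $-\ln\det X$ with respect to $w$. We have $Q_0=z_0/w_0>0$, and $z\ge wQ$ because $w\le w_0$. By (7), $z(u-a_w)=a_w$, so $a_w(u-a_w)\ge0$. Therefore

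$$
\frac{z(1-a_w)}{1-u}=z+\frac{a_w}{1-u}\ge z+\frac{a_w}{1-a_w}=z-1+\frac w{w'} .
$$

Together with (13) and $w'\le w_0$, this gives

$$
\frac{z'}{w'}\ge e^\varepsilon\Big(Q+\frac1{w'}-\frac1{w_0}\Big)\ge e^\varepsilon Q+\frac1{w'}-\frac1{w_0},
$$

that is, $Q'\ge e^\varepsilon Q$. Hence $\Sigma_k(\varepsilon)\le\ln Q_k+O(1)$. Finally, $-\ln(1-a_w)\le2u_+\le3\tau a+2\beta$ by Lemma 3(ii). So $-\ln w_k\le3\tau\Sigma_k(a)+O(1)$, and (15) follows. □

A lower bound on the radius does not bound $a$ from below, since the blocks of the chain may account for almost all of the radius. The next lemma shows that such steps also drive the iterate towards the boundary. Define

$$
R=\max\{1,y,z,\rho_2,\dots,\rho_\ell\},\qquad\theta_i=\min\{1,(u_i)_++\rho_ia_{i-1}^2\},
$$

$$
\zeta=\sum_{i=2}^d\frac{\rho_i}{\rho_i+y}\,\theta_i+\sum_{i=d+1}^\ell\theta_i ,
$$

and let $R_k$ be the value of $R$ at $X_k$.

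**Lemma 5** *In the situation of Lemma 4,*

$$
\Sigma_k(\zeta)\le Kd\big(\ln R_k+\Sigma_k(a)\big)+O(1), \tag{17}
$$

*and the radius $r$ of every step satisfies*

$$
\min\{1,r^2\}\le K\big(\sqrt y\,\zeta+d\,ya^2+\varepsilon\big). \tag{18}
$$

*Proof* Let $2\le i\le d$. By (5) and the inequality $1/(1-t)\ge1+t$ for $t<1$,

$$
\rho_i'=\frac{\rho_i(1-a_{i-1})^2}{1-u_i-\rho_ia_{i-1}^2}
\ge\rho_i\big(1-(a_{i-1})_+\big)^2\big(1+\theta_i-(u_i)_-\big)
\ge\rho_i(1+\theta_i)-4\rho_i(a_{i-1})_+-\rho_i(u_i)_- .
$$

By Lemma 3(iii) and $y\ge1/2$, the two subtracted terms are at most $6(\rho_i+y)a$ and $ya$. Adding $y'\ge(1-2a)y$, we obtain

$$
\frac{\rho_i'+y'}{\rho_i+y}\ge1+\frac{\rho_i\theta_i}{\rho_i+y}-9a\ge\Big(1+\frac{\rho_i\theta_i}{\rho_i+y}\Big)(1-9a).
$$

Since $9a<1/3$, taking logarithms and summing gives

$$
\Sigma_k\Big(\frac{\rho_i\theta_i}{\rho_i+y}\Big)\le2\ln R_k+K\Sigma_k(a)+O(1).
$$

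For $i>d$ we have $u_i\ge0$, so $\delta_i'=\delta_i(1-\theta_i)$. Thus $\Sigma_k(\theta_i)$ is at most $O(1)$ plus the value of $-\ln\delta_i=\ln\rho_i-2\ln x_{i-1}$ at $X_k$. By (3) and (14), this is at most $\ln R_k+K\Sigma_k(a)+O(1)$. Summing over $i$ proves (17).

For (18) we bound each term in $\min\{1,r^2\}\le\sum_i\min\{1,E_i\}$. By (6), (7) and (12), $E_1\le4\varepsilon+Ka^2$. All $u_i$ are less than $1$ by (5), so

$$
\min\{1,E_i\}\le2\theta_i+(u_i)_-^2\qquad(i\ge2).
$$

For $i>d$ the last term vanishes. If $2\le i\le d$ and $\rho_i\ge\sqrt y$, then $(u_i)_-\le ya/\nu_i\le\sqrt y\,a$, and the weight $\rho_i/(\rho_i+y)$ is at least $1/(1+\sqrt y)$. If $2\le i\le d$ and $\rho_i<\sqrt y$, then $E_i\le Kya^2$ by Lemma 3(iii). Adding these bounds proves (18). □

We can now prove the main result.

**Theorem 1** *There is an absolute constant $K_0$ with the following property. Let $d\ge8$ and $\tau=3^{1-d/2}$. Let $\{X_k\}$ be a run on (P$_d$) with an arbitrary starting point in $\mathcal P^{++}$ and arbitrary step sizes. Then*

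*(i) $\displaystyle\limsup_{k\to\infty}g(X_k)^{1/k}\ge1-K_0\tau$;*

*(ii) if $\sqrt{K_0d\tau}\le h\le1$ and $r_k\ge h$ for all large $k$, then $\{X_k\}$ converges to a non-optimal point.*

*In particular, (ii) applies to the short and long step versions with any step size in $[\sqrt{K_0d\tau},1)$.*

*Proof* Proof of (i). Suppose that $g(X_k)\le K'e^{-\xi k}$ for some $\xi>0$. It suffices to show that $\xi\le K\tau$. We delete initial iterates as in Lemma 4.

We first show that $w_kQ_k=O(k^2)$. By (3), $w_k$ tends to zero at least geometrically, while $w_k\ge2^{-k}w_0$. So there is an integer $L\ge2$ such that $w_{Lk}\le w_k/2$ for all large $k$. Let $j\le Lk$ be the first index after $k$ with $w_j\le w_k/2$. In the steps $k,\dots,j-1$ we have $z\ge wQ\ge w_kQ_k/2$, and hence $|a_w|\le3(w_kQ_k)^{-1/2}$ by (12). The sum of $|a_w|$ over these steps is at least $1/2$. Therefore $w_kQ_k\le36L^2k^2$.

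Now the Cauchy–Schwarz inequality, Lemma 4(ii) and (15) give

$$
\frac{\Sigma_k(a)^2}k\le\Sigma_k(a^2)\le K\Sigma_k(\varepsilon)+O(1)\le K\tau\Sigma_k(a)+O(\ln k).
$$

Hence $\limsup_k\Sigma_k(a)/k\le K\tau$. By (3) and (14), $\ln g(X_k)\ge-128\Sigma_k(a)-O(1)$. Thus $\xi\le K\tau$.

Proof of (ii). Assume, for a contradiction, that $g(X_k)\to0$. Delete initial iterates so that $r_k\ge h$ for all $k$ and Lemmas 4 and 5 apply. We show first that $R_k$ grows rapidly, and then that this growth stops $w$.

In a step with $y<3$, inequality (18) and Lemma 4(ii) give $h^2\le K(\zeta+d\varepsilon)$. The number of such steps before $k$ is therefore at most $Kh^{-2}\Sigma_k(\zeta+d\varepsilon)$. Apply the Cauchy–Schwarz inequality to the sum of $a$ over these steps, and use both parts of Lemma 4(ii). This gives the first inequality below. The other two are (15) and (17).

$$
\begin{aligned}
\Sigma_k(a)&\le\frac Kh\sqrt{\Sigma_k(\varepsilon)\,\Sigma_k(\zeta+d\varepsilon)}+K\Sigma_k(\varepsilon)+\Lambda_k,\\
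\Sigma_k(\varepsilon)&\le\Lambda_k+3\tau\Sigma_k(a),\\
\Sigma_k(\zeta)&\le Kd\big(\Lambda_k+\Sigma_k(a)\big).
\end{aligned}\tag{19}
$$

Here $\Lambda_k=\ln R_k+K'$, with $K'\ge1$ large enough to absorb the $O(1)$ terms.

If $\Lambda_k\le\tau\Sigma_k(a)$ for some $k$, then $\Sigma_k(\varepsilon)\le4\tau\Sigma_k(a)$ and $\Sigma_k(\zeta+d\varepsilon)\le Kd\,\Sigma_k(a)$. The first line of (19) then implies

$$
1\le K\big(\sqrt{d\tau}/h+\tau\big).
$$

This is false when $K_0d\tau\le h^2\le1$ and $K_0$ is a sufficiently large absolute constant. So $\Sigma_k(a)<\Lambda_k/\tau$ for all $k$. By (19), all three sums are then $O(\Lambda_k)$. Setting $\omega=\min\{1,a+\varepsilon+\zeta\}$, we conclude that

$$
R_k\ge c'\exp\big(c'\,\Sigma_k(\omega)\big). \tag{20}
$$

Next we bound the decrease of $w$ in one step. By (18) and $y\ge1/2$, we have $y^{-1/2}\le K'\omega$. This is clear if $\omega=1$. Otherwise $h^2\le Kd(\sqrt y\,\omega+y\omega^2)$, which bounds $\sqrt y\,\omega$ from below.

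Suppose that $a_w>0$. Then $u\ge a_w>0$, and (7) and (12) give

$$
a_w\le u\le\frac ay+3|a-a_p|\le8\sqrt{\omega/y}.
$$

Hence $a_w\le K'\omega^{3/2}$ and $a_w\le8y^{-1/2}$. Also $a_w\le2z^{-1/2}$ by (12). Finally, Lemma 3(ii) gives $u_i\ge0$ for all $i$, so $\rho_ia_{i-1}^2<1$ by (5), and

$$
a_w\le\tfrac43(a_{i-1})_++\beta\le\tfrac43\rho_i^{-1/2}+\beta\qquad(2\le i\le\ell).
$$

Altogether, in every step,

$$
(a_w)_+\le\beta+K'\min\{R^{-1/2},\omega^{3/2}\}\le\beta+K'R^{-1/6}\omega. \tag{21}
$$

Since $0\le\omega\le1$, inequality (20) and comparison with $\int_0^\infty e^{-c't/6}\,dt$ show that the terms $R^{-1/6}\omega$ are summable. So are the terms $\beta$. By (21), $w_k$ stays bounded away from zero, which contradicts (3).

Thus the decreasing sequence $g(X_k)$ has a positive limit, and the terms $a_\ell$ are summable. By Lemma 3 and (7), the relative changes of all variables are at most $2^da_\ell$ in absolute value. Hence $\{X_k\}$ converges, and its limit has a positive gap. □

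**Remark 1** Theorem 1 remains true, with a larger $K_0$, if the constraint $x_\ell\le1$ is added to make the feasible set compact. The new term in $r^2$ is $x_\ell^2a_\ell^2/(1-x_\ell)^2$. It does not affect (7)–(10), and it tends to zero if $g(X_k)\to0$.

## 5 Convergence from well-chosen starting points

In this section we return to a general problem (P) and show that the exponential order in Theorem 1 cannot be improved. We use the following error bound.

**Lemma 6** (Sturm [15]; see also Fact 2.2 in [14]) *There are $M>0$ and $\gamma\in[2^{1-n},1]$ such that*

$$
\|X-X^*\|_F\le Mg(X)^\gamma\qquad\text{for all }X\in\mathcal P^+\text{ with }g(X)\le1. \tag{22}
$$

*One may take $\gamma=2^{-s}$, where $s\le n-1$ is the singularity degree of the system defining the optimal set. Under strict complementarity, $s\le1$.*

For $t>0$, let $X(t)$ be the minimizer of $tC\bullet X-\ln\det X$ over $\mathcal P^{++}$. This central path is smooth and semialgebraic, and it is characterized by $X(t)^{-1}-tC\perp\mathcal L$. Differentiation gives $\dot X(t)=D(X(t))$. We abbreviate the norms at $X(t)$ to $\|\cdot\|_t$ and $\|\cdot\|_t^*$. The characterization implies

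$$
g(X(t))\le n/t,\qquad t\|C\|_t^*\le\sqrt n,\qquad X(t')\preceq nX(t)\quad(t'\ge t). \tag{23}
$$

The last inequality follows from $X(t)^{-1}\bullet X(t')=n+tC\bullet(X(t')-X(t))\le n$.

The next lemma says that, on the tail of the path, old errors decay at a rate that depends only on $n$ and $\gamma$.

**Lemma 7** *Suppose that (22) holds with $\gamma\in(0,1]$. There is an absolute constant $c>0$ such that, with $\pi=c\gamma/(n^2\ln(2n/\gamma))$ and some $\bar t>0$,*

$$
\|Z\|^*_{t'}\le2n\,(t/t')^{\pi}\,\|Z\|_t^*\qquad\text{and}\qquad t\|C\|_t^*\ge\tfrac12
$$

*for all $t'\ge t\ge\bar t$ and all $Z\in\mathcal S^n$.*

*Proof* Fix a Frobenius-orthonormal basis of $\mathcal L$, and let $q=\dim\mathcal L\le n^2$. Let $H(t)$ be the matrix of the form $\|\cdot\|_t^2$ in this basis. Write $H=T^TT$, with $T$ upper triangular with positive diagonal, and put $J(t)=t\dot T(t)T(t)^{-1}$. This matrix is upper triangular and semialgebraic in $t$.

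Differentiating $\|D\|_t^2$ and using $\|t\dot X\|_t\le\sqrt n$ gives $-2\sqrt nH\preceq t\dot H\preceq2\sqrt nH$. Since $J+J^T=T^{-T}(t\dot H)T^{-1}$, we obtain

$$
\|J\|_F\le\|J+J^T\|_F\le2n^{3/2}.
$$

A bounded semialgebraic function of one variable has a limit at infinity [4]. So $J(t)$ tends to an upper triangular matrix $J_\infty$.

If $D\in\mathcal L$ and $\|D\|_t\le1$, then $X(t)\pm D$ are feasible, with gap at most $2n/t$ by (23). Hence $\|D\|_F\le M(2n/t)^\gamma$ for $t\ge2n$. The smallest singular value of $T(t)$, and therefore each diagonal entry, is thus at least a positive constant times $t^\gamma$. As $J_{ii}=d\ln T_{ii}/d\ln t$, every diagonal entry of $J_\infty$ is at least $\gamma$.

Let $N$ be the strictly upper triangular part of $J_\infty$. Van Loan's bound for the exponential of a triangular matrix [17] gives

$$
\|e^{-WJ_\infty}\|\le e^{-\gamma W}\sum_{j<q}\frac{(W\|N\|)^j}{j!}\le e^{-\gamma W}(1+2n^{3/2}W)^{n^2}\qquad(W\ge0).
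$$

The right side is at most $1/4$ for $W=Kn^2\gamma^{-1}\ln(2n/\gamma)$ with $K$ large enough.

Let $\mathbf z$ be the vector of inner products of $Z$ with the basis. Then $\|Z\|_t^*=\|\mathbf v\|$, where $\mathbf v=T^{-T}\mathbf z$ solves $d\mathbf v/d\ln t=-J^T\mathbf v$. Solutions on an interval of length $W$ depend continuously on the coefficients. So, for all large $t$,

$$
\|Z\|^*_{e^Wt}\le\tfrac12\|Z\|^*_t\qquad\text{for all }Z .
$$

Iterate this inequality, and use (23) and Lemma 1(ii) on the remaining interval. This proves the first claim with $\pi=(\ln2)/W$.

The number $t\|C\|_t^*=\|X(t)^{-1}\|_t^*$ is the Newton decrement at $X(t)$ of the self-concordant function $-\ln\det$ on $\mathcal P^{++}$. If this decrement is below $1/2$, then the function value exceeds its infimum by at most $\ln2-1/2$ [10, Theorem 4.1.13]. This is impossible for large $t$, because $X(t)\to X^*$, and $X^*$ is singular by Assumption 2. □

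**Theorem 2** *Let (P) satisfy Assumptions 1–3 and (22) with $\gamma\in(0,1]$. Put*

$$
h=\frac{c_0\,\gamma}{n^{7/2}\ln(2n/\gamma)},
$$

*where $c_0>0$ is a sufficiently small absolute constant. There is a relatively open set $\mathcal U\subset\mathcal P^{++}$, containing $X(t)$ for all large $t$, such that the following statements hold for runs with $X_0\in\mathcal U$.*

*(i) If $r_k\le h$ for all $k$, then*

$$
g(X_k)\le M_0\exp\Big(-\frac1{4\sqrt n}\sum_{j<k}r_j\Big),
$$

*where $M_0$ depends only on the problem and on $X_0$. In particular, $X_k\to X^*$ if $\sum_kr_k=\infty$.*

*(ii) The long step version with $\lambda\le h/(3n)$ satisfies $\lambda\le r_k\le h$ for all $k$, so (i) applies to it.*

*Proof* Take $\pi$ and $\bar t$ from Lemma 7, and choose $c_0$ so that $h\le\min\{1/4,\ \pi/(320n^{3/2})\}$. Let $\mathcal U$ be the set of $X\in\mathcal P^{++}$ such that $\|X^{-1}-tC\|_t^*<1/(40n)$ for some $t\ge\bar t$. Let $t_0$ be such a parameter for $X_0$, and define

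$$
t_{k+1}=t_k+\alpha_k,\qquad Z_k=X_k^{-1}-t_kC .
$$

Proof of (i). We prove by induction that

$$
\|Z_k\|^*_{t_k}\le1/10. \tag{24}
$$

This holds for $k=0$. We first draw some consequences of (24). Let $Y=X(t_k)^{-1/2}X_kX(t_k)^{-1/2}-I$, with eigenvalues $\lambda_i>-1$. Then

$$
\frac{\|Y\|_F^2}{1+\|Y\|_F}\le\sum_i\frac{\lambda_i^2}{1+\lambda_i}=-Z_k\bullet(X_k-X(t_k))\le\frac{\|Y\|_F}{10}.
$$

Hence $\|Y\|_F\le1/9$, and

$$
\tfrac89X(t_k)\preceq X_k\preceq\tfrac{10}9X(t_k). \tag{25}
$$

By (23) and Lemma 1, it follows that

$$
g(X_k)\le\frac{2n}{t_k},\qquad r_k=\alpha_k\|C\|^*_{X_k}\le\frac{2\sqrt n\,\alpha_k}{t_k},\qquad\|B_k\|^*_{t_k}\le2r_k^2. \tag{26}
$$

The middle inequality gives

$$
t_{k+1}\ge t_k\exp\big(r_k/(4\sqrt n)\big),\qquad t_{k+1}^\pi-t_k^\pi\ge\frac{\pi r_k}{4\sqrt n}\,t_k^\pi. \tag{27}
$$

Now assume (24) for all indices below $k$. Since $S(X_j)-C\perp\mathcal L$, Lemma 1(iii) shows that $Z_k-Z_0-\sum_{j<k}B_j\perp\mathcal L$. By Lemma 7, (26) and (27),

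$$
\|Z_k\|^*_{t_k}\le2n\|Z_0\|^*_{t_0}+4nh\sum_{j<k}r_j\Big(\frac{t_j}{t_k}\Big)^{\pi}\le\frac1{20}+\frac{16n^{3/2}h}{\pi}\le\frac1{10}.
$$

This completes the induction. The bound on the gap follows from (26) and (27), with $M_0=2n/t_0$. Convergence to $X^*$ follows from (22).

Proof of (ii). It suffices to show that (24) implies $r_k\le3n\lambda$, for then the same induction applies. Let $V=t_kX_k^{1/2}S(X_k)X_k^{1/2}$. By (25) and Lemmas 1 and 7, we have $\|V\|_F=t_k\|C\|^*_{X_k}\ge4/9$ and $\|Z_k\|^*_{X_k}\le1/9$. Thus

$$
\operatorname{tr}V=-t_k\,(t_kC+Z_k)\bullet D(X_k)\ge\|V\|_F^2-\tfrac19\|V\|_F\ge\tfrac13\|V\|_F .
$$

So $\|V\|_F\le3n\lambda_{\max}(V)$. Since $U_k$ is a positive multiple of $V$, we get $r_k\le3n\lambda$. □

We now combine the two theorems. Consider all problems of order $n$ that satisfy Assumptions 1–3. Let $h_n$ be the supremum of the radii in $(0,1)$ for which each of these problems has a starting point from which the short step version converges to $X^*$. Define $\bar h_n$ in the same way for the fraction in the long step version. Finally, let

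$$
\mu_n=\sup_{\text{problems}}\ \inf_{\text{runs}}\ \limsup_{k\to\infty}g(X_k)^{1/k}.
$$

**Corollary 1** *For all large $n$,*

$$
c\,n^{-11/2}\,2^{-n}\le h_n,\ \bar h_n\le K\sqrt n\,3^{-n/8},\qquad c\,n^{-5}\,2^{-n}\le1-\mu_n\le K\,3^{-n/4}.
$$

*Proof* The lower bounds follow from Theorem 2 with $\gamma=2^{1-n}$. For the upper bounds, apply Theorem 1 with $d=\lfloor(n-15)/2\rfloor$. If $n$ is even, append a diagonal entry fixed at $1$, which does not change the runs. □

## 6 Concluding remarks

We have shown that well-chosen starting points cannot make the affine scaling algorithm convergent on all semidefinite programs unless its steps become exponentially small in the order of the problem. Variable step sizes restore convergence [12], but no rule can guarantee an asymptotic factor of the form $1-1/\mathrm{poly}(n)$. Both statements contrast with LP. For problems with a unique solution, Theorem 2 shows that the obstruction requires a large singularity degree. Under strict complementarity, a radius of order $1/(n^{7/2}\ln n)$ already admits good starting points.

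Two limitations should be noted. Theorem 1(i) is asymptotic, so it does not exclude iteration bounds that are polynomial in $n$ and superlinear in the number of correct digits. Theorem 2 uses uniqueness of the solution, because errors in directions along an optimal face need not decay. We do not know whether a radius depending only on $n$ admits good starting points for all problems with a bounded optimal set. It would also be interesting to determine the exact exponents in Corollary 1.
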